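# How Much Coupling Does a Recurrent Network Need? Sharp Block-Size Thresholds for Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest block size at which a single-layer nonlinear recurrent network, with a block-diagonal recurrent matrix and a linear readout, is a universal approximator. The number of blocks is unrestricted. For input dimension $d$ and sequence length $T$, the threshold for tanh is exactly $\min(d,T)$. For ReLU it is $\Theta\big(\sqrt{T\min(d,T)}\big)$, and it equals $(1+o(1))\sqrt{dT}$ as $T/d\to\infty$. Thus tanh blocks of a fixed size are universal at every sequence length, whereas ReLU blocks are not. For tanh, we also identify the exact approximable class for every connectivity pattern in which each neuron has a recurrent input, and we show that projected stochastic gradient descent approaches the best risk in that class. The tanh results rest on the algebraic independence of the hidden states. The ReLU lower bound follows from a general obstruction: all linear combinations of a piecewise polynomial model with fewer parameters than inputs satisfy one linear differential equation.

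## 1. Introduction

Many recurrent neural networks (RNNs) divide their hidden state into small groups that never communicate. Examples are independently recurrent networks [18], columnar networks [14], nonlinear recurrent trace units [9] and parallelized RNNs [6]. The groups can be evaluated in parallel, and their gradients can be propagated forward in time at low cost. For linear dynamics this restriction is essentially free, because a generic real matrix is similar to one with diagonal blocks of size at most two. A change of basis does not commute with a nonlinear activation, however, and both [6] and [9] point out that the equivalence then breaks down. To our knowledge, it has remained open whether many small nonlinear blocks can nevertheless replace a fully connected layer.

We study the following questions:

- How large must the blocks be for a single recurrent layer to be universal?
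- What can be approximated below this size, and how does the wiring inside a block matter?
- Does the answer depend on the activation function?
- Does gradient descent from a random initialization succeed at the same block size?

**Decoupled recurrent networks.** Our starting point is the work of Cayci and Eryilmaz [7]. They treat a diagonal RNN as a two-layer network whose units are small dynamical systems. Targets are averages of single-unit features, weighted by a transportation mapping. Convergence follows from the smoothness of each unit in its own parameters, through a drift argument related to [15]. Their theorems assume a realizable target. We use the same reduction to a single unit to decide which targets can be approximated at all.

**Universality of recurrent networks.** RNNs with unrestricted connectivity are universal [23, 12, 11]; see [1] for continuous time. A construction that stores the input window, as in [11], couples a number of neurons that grows linearly in $T$. The known results for structured recurrences mix the units elsewhere, through a nonlinear readout [4, 19, 22] or through further layers [6]. Depth also permits narrow recurrent layers [25]. The class generated by diagonal linear controlled differential equations is described in [21]. None of these results determines the block size for one nonlinear layer with a linear readout.

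**Algebraic methods.** Density of ridge functions with prescribed directions was characterized in [26, 20], and we reduce the tanh problem to that criterion using Ax's theorem [2]. Nonlinear differential or algebraic constraints on a single network of limited size appear in [10, 27]. Such constraints need not survive linear combinations. We obtain a linear constraint by adapting Bernstein's dimension count for complex powers of polynomials [3].

### 1.1. Our Contributions

- **The exact threshold for tanh.** Block size $\min(d,T)$ is necessary and sufficient. We also describe the approximable class below the threshold and for sparse blocks (Theorem 3.3, Corollary 3.6).
- **The asymptotically exact threshold for ReLU.** A universal block needs at least $dT$ parameters, and $(1+o(1))dT$ parameters suffice as $T/d\to\infty$. The lower bound holds for every piecewise polynomial activation (Theorems 4.1 and 4.2).
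- **Unbounded horizons.** Tanh blocks of size $d+3$ approximate every fading-memory system uniformly over all time. No fixed size suffices for ReLU (Theorem 4.4).
- **Learning at the threshold.** With tanh blocks of size $\min(d,T)$, projected stochastic gradient descent approaches the Bayes risk for every bounded data distribution (Theorem 5.1).

Our results are sharp in the size of the blocks. They do not bound the number of blocks needed for a given accuracy.

### 1.2. Notation

$K$ is the closed Euclidean unit ball of $\mathbb R^d$, and $\mathbf 1$ is the all-ones vector. We identify $X=(x_1,\dots,x_t)$ with a $d\times t$ matrix and write $\langle\xi,X\rangle=\sum_s\xi_s^\top x_s$. For a polynomial $p$, $p(\partial)$ is the associated constant-coefficient differential operator. A function is *piecewise polynomial* if it is polynomial on each set of a finite semialgebraic partition of its domain. We write $y_+=\mathrm{ReLU}(y)=\max(y,0)$.

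## 2. Approximating Dynamical Systems with Block-Diagonal Networks

### 2.1. Block-Diagonal Elman Networks

Let $\sigma$ be a continuous activation. A *block* of size $k$ has parameters $\theta=(W,U,b)\in\mathbb R^{k\times k}\times\mathbb R^{k\times d}\times\mathbb R^k$ and states

$$h_t(X;\theta)=\sigma\big(Wh_{t-1}(X;\theta)+Ux_t+b\big),\qquad h_0=0.$$

The rows of $U$ are $u_1^\top,\dots,u_k^\top$. A *topology* is a directed graph $G$ on $\{1,\dots,k\}$, with loops allowed. The entry $W_{jl}$ is free if $l\to j$ is an edge, and zero otherwise. A network of $m$ blocks outputs

$$F_t(X)=\frac1{\sqrt m}\sum_{i=1}^m c_i^\top h_t(X;\theta_i),\qquad t=1,\dots,T.$$

All weights, including the readouts $c_i\in\mathbb R^k$, are shared across time.

The continuous causal systems form the space $\mathcal C_T=\prod_{t=1}^TC(K^t)$, equipped with the uniform norm. Let $\mathcal F_\sigma(G)$ be the closure in $\mathcal C_T$ of the networks with any number of blocks of topology $G$.

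**Definition 2.1.** The topology $G$ is *universal* if $\mathcal F_\sigma(G)=\mathcal C_T$. We denote by $k_\sigma(d,T)$ the least $k$ for which blocks with unrestricted $W\in\mathbb R^{k\times k}$ are universal.

**Remark 2.2 (Initial states).** One extra neuron emulates any initial state $h^\circ$. Choose $b_0$ with $\sigma(b_0)\ne0$, and let $e_t=\sigma(b_0)$ for $t\ge1$, with $e_0=0$. Then add $(1-e_{t-1}/\sigma(b_0))Wh^\circ$ to the preactivations of the other neurons.

### 2.2. Main Results: An Overview

**Theorem (Informal).** *The smallest universal block size is as follows.*

| | Horizon $T$ | Unbounded horizon, fading memory |
|---|---|---|
| tanh | $\min(d,T)$ | between $d$ and $d+3$ |
| ReLU | $\Theta\big(\sqrt{T\min(d,T)}\big)$, and $\sim\sqrt{dT}$ as $T/d\to\infty$ | infinite |

Two obstructions account for the table. First, a block sees only $k$ linear projections of its input, whatever the activation. Second, a piecewise polynomial block is limited by its number of parameters. Tanh escapes the second obstruction because each time step creates new algebraically independent functions of the same few parameters.

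## 3. Infinite-Width Limit of Block-Diagonal Networks

### 3.1. An Obstruction for Every Activation

**Proposition 3.1.** *Let $k<\min(d,T)$, and let $x_1,\dots,x_T$ be independent and uniform on $K$. Set $D(X)=\det(x_{s,j})_{s,j\le k+1}$. Every network with blocks of size $k$ satisfies $\mathbb E[F_TD]=0$. In particular, $k_\sigma(d,T)\ge\min(d,T)$.*

*Proof.* Fix a block, and let $\Pi$ be the orthogonal projection onto the row space of $U$. The state $h_T$ is a function of $\Pi X$. The reflection $2\Pi-I$ preserves the law of $x_s$, so $\mathbb E[x_s\mid\Pi x_s]=\Pi x_s$. Independence and multilinearity give $\mathbb E[D(X)\mid\Pi X]=D(\Pi X)$. This is zero because $\operatorname{rank}\Pi X\le k$. Summing over blocks gives $\mathbb E[F_TD]=0$, and hence $\mathbb E(F_T-D)^2\ge\mathbb ED^2>0$. ∎

Tangent features are uniform limits of difference quotients of block outputs, so they are also orthogonal to $D$. The passing statement in [7, §3.2] that the diagonal tangent kernel is universal therefore fails when $d,t\ge2$. The convergence theorems of [7] assume realizability and are unaffected.

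### 3.2. The Exact Class for Tanh

For $V\subset\mathbb R^{d\times t}$, let $\mathsf{Ridge}(V)$ be the closed span in $C(K^t)$ of the functions $\langle\xi,X\rangle^n$ with $\xi\in V$ and $n\ge0$. We recall a classical criterion with its short proof.

**Lemma 3.2** ([26, 20]). *A homogeneous polynomial $f$ belongs to $\mathsf{Ridge}(V)$ if $p(\partial)f=0$ for every homogeneous $p$ of the same degree that vanishes on $V$. Moreover, $\mathsf{Ridge}(V)=C(K^t)$ if and only if no nonzero homogeneous polynomial vanishes on $V$.*

*Proof.* The pairing $p(\partial)f$ is an inner product on homogeneous polynomials of degree $n$, and $p(\partial)\langle\xi,\cdot\rangle^n=n!\,p(\xi)$. The orthogonal complement of the $n$-th powers thus consists of the $p$ that vanish on $V$. This proves the first claim. With the Weierstrass theorem, it also proves sufficiency in the second.

Conversely, let $p\ne0$ be homogeneous and vanish on $V$. Then $p(\partial)$ kills every generator of $\mathsf{Ridge}(V)$. Choose a test function $\varphi$ in the interior of $K^t$ with $p(-\partial)\varphi\ne0$. The function $p(-\partial)\varphi$ is orthogonal to $\mathsf{Ridge}(V)$. ∎

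Let $S_r(v)$ be the set of neurons from which a directed walk of length exactly $r$ reaches $v$, so that $S_0(v)=\{v\}$. The ancestors of neuron $v$ at time $t$ in the unrolled network are

$$A_{t,v}=\{(s,j):1\le s\le t,\ j\in S_{t-s}(v)\}.$$

For $U\in\mathbb R^{k\times d}$ and $\eta\in\mathbb R^{A_{t,v}}$, define $\Xi_{t,v}(U,\eta)\in\mathbb R^{d\times t}$ by its columns

$$\Xi_{t,v}(U,\eta)_s=\sum_{j\in S_{t-s}(v)}\eta_{s,j}\,u_j .$$

Let $V_t(G)$ be the union over $v$ of the images of $\Xi_{t,v}$.

**Theorem 3.3 (Approximable class).** *Suppose that every vertex of $G$ has an incoming edge, possibly a loop. Then*

$$\mathcal F_{\tanh}(G)=\prod_{t=1}^T\mathsf{Ridge}\big(V_t(G)\big).$$

*The closure is unchanged if all blocks start from any other fixed $h_0\in\mathbb R^k$. It is also unchanged if $\theta$ is restricted to a set of positive Lebesgue measure in the parameter space of $G$.*

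The proof compares the block with one that has a separate bias at each time:

$$H_s(B)=\tanh\big(WH_{s-1}(B)+B_s\big),\qquad H_0=h_0,\qquad B=(B_1,\dots,B_T).$$

Here $W$ is fixed, and its entries on the edges of $G$ are negative and linearly independent over $\mathbb Q$. The following two lemmas hold under the hypothesis of Theorem 3.3 and are proved in Appendix A.

**Lemma 3.4 (Algebraic independence).** *The $kT$ functions $b\mapsto H_{s,j}(b,\dots,b)$ on $\mathbb R^k$ satisfy no nontrivial polynomial relation.*

**Lemma 3.5 (No constant-coefficient relation).** *Fix $v$. For each $t$, let $P_t$ be a polynomial in variables indexed by $A_{t,v}$. If $\sum_tP_t(\partial_B)H_{t,v}$ vanishes on $\mathbb R^{kT}$, then every $P_t$ is zero.*

*Proof of Theorem 3.3.* The state $h_{t,v}$ is a continuous function of the linear forms $u_j^\top x_s$ with $(s,j)\in A_{t,v}$. It is therefore a uniform limit of polynomials in these forms. Such polynomials are spanned by powers of linear combinations of the forms, that is, by the functions $\langle\Xi_{t,v}(U,\eta),X\rangle^n$. This proves the inclusion "$\subset$".

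For the converse we use duality, as in [8]. Let $\mu_t$ be finite signed measures on $K^t$ such that

$$\sum_{t=1}^T\int h_{t,v}(X;\theta)\,d\mu_t(X)=0\tag{3.1}$$

for all $v$ and all $\theta$ in a set of positive measure. By the Hahn–Banach and Riesz theorems, it suffices to show that each $\mu_t$ annihilates $\mathsf{Ridge}(V_t(G))$.

Since $K^T$ is compact, every real $\theta$ has a complex neighborhood on which the states are holomorphic and bounded uniformly in $X$. The left side of (3.1) is thus real analytic in $\theta$, and it vanishes for all $\theta$.

Fix $W$ as above, together with $U$, $v$ and $n\ge0$. For $a\in\mathbb R$, we have $h_{t,v}(X;W,aU,b)=H_{t,v}(B)$ with $B_{s,j}=b_j+a\,u_j^\top x_s$. The function $H_{t,v}$ depends only on the coordinates in $A_{t,v}$. Differentiating (3.1) $n$ times in $a$ at $a=0$ gives

$$\Big(\sum_tP_t(\partial_B)H_{t,v}\Big)(b,\dots,b)=0\quad\text{for all }b,\qquad P_t(\eta):=\int\langle\Xi_{t,v}(U,\eta),X\rangle^n\,d\mu_t(X).\tag{3.2}$$

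We now extend (3.2) to untied biases. For any partial derivative $\partial$ in $B$,

$$\partial H_{s,j}=(1-H_{s,j}^2)\Big(\partial B_{s,j}+\sum_lW_{jl}\,\partial H_{s-1,l}\Big).$$

By induction on $s$, the algebra of real polynomials in the functions $H_{s,j}$ is closed under differentiation. Hence there is a polynomial $Q$ with

$$\sum_tP_t(\partial_B)H_{t,v}(B)=Q\big(H_1(B),\dots,H_T(B)\big)\qquad\text{for all }B.$$

By (3.2) and Lemma 3.4, $Q=0$. Lemma 3.5 then gives $P_t=0$ for every $t$. Since $U$, $v$ and $n$ were arbitrary, $\mu_t$ annihilates $\mathsf{Ridge}(V_t(G))$. ∎

### 3.3. Universal Topologies

**Corollary 3.6.** *Let $\sigma=\tanh$, and let $G$ be as in Theorem 3.3.*

1. *$G$ is universal if and only if, for some $v$, the Jacobian of $\Xi_{T,v}$ has rank $dT$ at some point.*
2. *Suppose that every vertex has a loop. Let $a$ be the largest number of vertices from which one vertex can be reached, counting that vertex. Then $V_t(G)=\{\xi:\operatorname{rank}\xi\le a\}$, and $G$ is universal if and only if $a\ge\min(d,T)$. In particular,*
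$$k_{\tanh}(d,T)=\min(d,T).$$
3. *In the setting of part 2, a system $(f_t)\in\mathcal C_T$ belongs to $\mathcal F_{\tanh}(G)$ if and only if every $(a+1)\times(a+1)$ minor of the matrix $(\partial/\partial x_{s,j})$ annihilates each $f_t$, as a distribution in the interior of $K^t$.*
4. *A directed cycle of length $k$ is universal if and only if $d=1$ or $k\ge T$.*

*Proof.* (1) If the rank is $dT$ somewhere, then $V_T(G)$ has nonempty interior. So does each $V_t(G)$, which is obtained from it by deleting the first $T-t$ columns. Lemma 3.2 gives universality.

Otherwise, by the Jacobian criterion, the coordinates of each $\Xi_{T,v}$ are algebraically dependent. The product over $v$ of these relations vanishes on $V_T(G)$. Since $V_T(G)$ is a cone, the homogeneous components of the product vanish on it too. Lemma 3.2 rules out universality.

(2) The columns of $\Xi_{t,v}$ lie in the span of at most $a$ vectors. Conversely, let $v$ be reachable from $a$ vertices. Because of the loops, the sets $S_r(v)$ are nested and grow strictly until they have $a$ elements. Order these vertices by first appearance, so that the first $\min(r+1,a)$ of them lie in $S_r(v)$.

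If $\operatorname{rank}\xi\le a$, the nested spaces $\operatorname{span}(\xi_t,\dots,\xi_{t-r})$ have dimension at most $\min(r+1,a)$. Choose a basis adapted to this chain of spaces and assign its vectors, in order, to the $u_j$. This places $\xi$ in the image of $\Xi_{t,v}$. The remaining claims follow from Lemma 3.2.

(3) The minors kill the generators of $\mathsf{Ridge}(V_t(G))$, and distributional equations pass to uniform limits. For the converse we use two classical facts:

- On a convex open set, every smooth solution of a constant-coefficient system is a locally uniform limit of sums of exponential-polynomial solutions [13, §7.6].
- The $(a+1)$-minors generate the ideal of polynomials that vanish on the matrices of rank at most $a$ [5].

By dilation and mollification, $f_t$ is a uniform limit on $K^t$ of smooth solutions defined on convex neighborhoods of $K^t$. By the first fact, it is a uniform limit of real entire solutions. The equations are homogeneous, so each homogeneous Taylor term of an entire solution is again a solution. By the second fact and Lemma 3.2, these terms belong to $\mathsf{Ridge}(V_t(G))$.

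(4) Each $S_r(v)$ is a single vertex, determined by $r$ modulo $k$. Thus $V_t(G)$ consists of the matrices whose columns $\xi_s,\xi_{s'}$ are collinear whenever $s\equiv s'\pmod k$. If $d=1$ or $k\ge T$, this is no restriction. Otherwise a $2\times2$ minor vanishes on $V_T(G)$. ∎

**Remark 3.7.** Bidiagonal blocks, with $2k-1$ recurrent weights, generate the same class as fully connected blocks of size $k$. For diagonal networks the equations in part 3 are

$$\partial_{x_{s,i}}\partial_{x_{s',j}}f=\partial_{x_{s,j}}\partial_{x_{s',i}}f,$$

which are the ultrahyperbolic equations of John [16].

## 4. Piecewise Polynomial Activations: Thresholds and Analysis

### 4.1. A Parameter Barrier for Linear Combinations

The next result does not use recurrence. It applies to any ensemble of a fixed piecewise polynomial architecture.

**Theorem 4.1 (Parameter barrier).** *Let $f_1,\dots,f_k$ be piecewise polynomial functions of $(\theta,x)\in\mathbb R^p\times\mathbb R^n$, with $p<n$. There is a nonzero linear differential operator $\mathcal D$ on $\mathbb R^n$, with polynomial coefficients independent of $\theta$, such that $\mathcal Df_j(\theta,\cdot)=0$ as a distribution for all $j$ and $\theta$.*

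*Consequently, every nonempty open subset of $\mathbb R^n$ supports a nonzero $g\in C_c^\infty$ with $\int f_j(\theta,x)g(x)\,dx=0$ for all $j$ and $\theta$.*

*Proof.* Semialgebraic sets are Boolean combinations of sets $\{Q>0\}$. Hence every $f_j$ is a sum of terms from a finite list

$$P_i\,\mathbb 1_{\Omega_i},\qquad\Omega_i=\{Q_{i,1}>0,\dots,Q_{i,r_i}>0\},\qquad i=1,\dots,J,$$

where $P_i$ and $Q_{i,l}$ are nonzero polynomials in $(\theta,x)$. Put $Q_i=\prod_lQ_{i,l}$. For $\operatorname{Re}\lambda>0$, put $\psi_{i,\lambda}=P_i\prod_l(Q_{i,l})_+^\lambda$.

Let $\alpha,\beta\in\mathbb N^n$ satisfy $|\alpha|,|\beta|\le N$. On $\Omega_i$, the product rule gives

$$x^\beta\partial_x^\alpha\psi_{i,\lambda}=R_{i,\alpha,\beta}(\lambda,\theta,x)\,Q_i^{\lambda-N}.$$

Here $R_{i,\alpha,\beta}$ is a polynomial whose degree in $(\theta,x)$ is at most $\deg P_i+N\deg Q_i+N$. The tuples $(R_{i,\alpha,\beta})_{i\le J}$ therefore lie in a vector space of dimension $O(N^{p+n})$ over the field $\mathbb R(\lambda)$. There are $\binom{N+n}n^2\ge N^{2n}/(n!)^2$ pairs $(\alpha,\beta)$. Since $p<n$, the tuples are linearly dependent for large $N$.

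Clear denominators in a dependence relation and divide by the largest common power of $\lambda$. We obtain $a_{\alpha\beta}\in\mathbb R[\lambda]$, not all vanishing at $0$, such that

$$\mathcal D_\lambda=\sum_{\alpha,\beta}a_{\alpha\beta}(\lambda)\,x^\beta\partial_x^\alpha$$

kills $\psi_{i,\lambda}$ on $\Omega_i$ for every $i$.

For real $\lambda>N$, the function $\psi_{i,\lambda}$ is $C^N$, and its derivatives of order at most $N$ vanish outside $\Omega_i$. Thus $\mathcal D_\lambda\psi_{i,\lambda}=0$ everywhere. Fix any $\theta$ and any test function $\varphi$, and let $\mathcal D_\lambda^*$ be the formal transpose. The integral

$$\int\psi_{i,\lambda}(\theta,x)\,(\mathcal D_\lambda^*\varphi)(x)\,dx$$

is holomorphic on $\operatorname{Re}\lambda>0$ and vanishes for real $\lambda>N$. It therefore vanishes on the whole half-plane. Letting $\lambda\downarrow0$, dominated convergence gives $\int P_i\mathbb 1_{\Omega_i}\,\mathcal D_0^*\varphi\,dx=0$. This proves the first claim with $\mathcal D=\mathcal D_0$.

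The operator $\mathcal D^*$ is nonzero and has polynomial coefficients. One of its coefficients is therefore nonzero at some point of the given open set. By prescribing the derivatives of $\varphi$ at that point, we obtain a test function supported in the set with $g=\mathcal D^*\varphi\neq0$. ∎

### 4.2. The Threshold for ReLU

**Theorem 4.2.** *If $\sigma$ is piecewise polynomial and blocks of size $k$ are universal, then*

$$k(k+d+1)\ge dT.$$

*Conversely, with $q=\lceil\sqrt{T/d}\,\rceil$ and $\ell=\lceil\log_2(q+1)\rceil$,*

$$k_{\mathrm{ReLU}}(d,T)\le\min\{\,d(q+1+3\ell)+7,\ T+4\,\}.$$

*Hence $k_{\mathrm{ReLU}}(d,T)=\Theta\big(\sqrt{T\min(d,T)}\big)$ with absolute constants, and $k_{\mathrm{ReLU}}(d,T)/\sqrt{dT}\to1$ as $T/d\to\infty$.*

**Remark 4.3.** For scalar inputs, diagonal tanh networks are universal for every $T$. Diagonal ReLU networks fail for every $T\ge4$: under uniform inputs, there is a nonzero smooth target on which none of them beats the zero predictor in mean square.

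*Proof of Theorem 4.2.* The coordinates of $h_T(X;\theta)$ are piecewise polynomial jointly in the $k(k+d+1)$ parameters and the $dT$ inputs. If $k(k+d+1)<dT$, Theorem 4.1 gives a nonzero smooth function on $K^T$ that is orthogonal to every $F_T$. This proves the lower bound.

For the upper bound, recall that the functions $(\langle\xi,X\rangle+\kappa)_+$ have dense span in $C(K^t)$ [17]. Fix $t_0\le T$, $\xi\in\mathbb R^{d\times t_0}$ and $\kappa\in\mathbb R$, and set $\xi_s=0$ for $s\notin\{1,\dots,t_0\}$. It suffices to build a block with a neuron that approximates $(\langle\xi,X\rangle+\kappa)_+$ at time $t_0$ and is zero at all other times. We store the $dT$ entries of $\xi$ in the recurrent weights among about $\sqrt{dT}$ neurons.

**Step 1: generating bits.** Three neurons can supply any prescribed bits $\beta_1,\dots,\beta_T$, using a Cantor encoding as in [24]. Let $r_t=\sum_{s=t}^T2\beta_s3^{t-s-1}$. Then $r_t\in[0,\frac13)$ if $\beta_t=0$, and $r_t\in[\frac23,1)$ if $\beta_t=1$. Therefore

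$$\beta_t=(3r_t-1)_+-(3r_t-2)_+,\qquad r_{t+1}=3r_t-2\beta_t .$$

Let the state at time $t-1$ be $\big(r_t,(3r_t-1)_+,(3r_t-2)_+\big)$. This state obeys a ReLU recurrence, and $\beta_t$ is a linear function of it. One neuron initializes all such generators, by Remark 2.2.

**Step 2: a schedule.** Consider the digraph on $\{0,\dots,dq-1\}$ with an edge $n\to n'$ whenever $n'\equiv n+1\pmod d$. It is strongly connected, and all in-degrees and out-degrees equal $q$. It therefore has an Eulerian circuit, of length $dq^2\ge T$. Let $n_1,\dots,n_T$ be consecutive vertices of the circuit, and set

$$I_t=\{n_t,\dots,n_t+d-1\}\subset\mathcal I:=\{0,\dots,dq+d-2\}.$$

Index the input coordinates by residues modulo $d$, and write $[a]$ for the residue of $a$. Each $I_t$ contains each residue once. We claim that there is $M\in\mathbb R^{\mathcal I\times\mathcal I}$ with

$$\sum_{a\in I_{t+1}}M_{aa'}=\xi_{t,[a']}\qquad\text{for all }1\le t<T,\ a'\in I_t.\tag{4.1}$$

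Fix $a'$, and suppose that $a'\in I_t\cap I_{t'}$ and $n_{t+1}=n_{t'+1}$. Then $n_t\equiv n_{t'}\pmod d$ and $|n_t-n_{t'}|<d$, so $n_t=n_{t'}$. The circuit repeats no edge, so $t=t'$. The equations for column $a'$ thus involve intervals with distinct left endpoints. Their indicator vectors are linearly independent, which proves the claim.

**Step 3: multiplication.** Give each $a\in\mathcal I$ the label $\lfloor a/d\rfloor\in\{0,\dots,q\}$, written with $\ell$ bits. For each residue, use $\ell$ generators to supply the label of the element of $I_t$ with that residue. Let $\delta_{t,a}$ be the Hamming distance between the label of $a$ and the label supplied for $[a]$. It is affine in the supplied bits. It is zero for $a\in I_t$ and at least one otherwise.

For $\varepsilon>0$, add the following neurons, started at zero:

$$y_{t,a}=\Big(x_{t,[a]}+2-4\delta_{t,a}+\varepsilon\sum_{a'}M_{aa'}y_{t-1,a'}\Big)_+\quad(a\in\mathcal I),\qquad z_t=\big(\mathbf 1^\top x_t+2d\big)_+ .$$

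Assume that $4\varepsilon\max_a\sum_{a'}|M_{aa'}|<1$. By induction, $y_{t,a}=0$ for $a\notin I_t$, and the preactivation lies in $(0,4)$ for $a\in I_t$. Define the linear function of the state $\Delta_t=(\sum_ay_{t,a}-z_t)/\varepsilon$. Then $\Delta_0=\Delta_1=0$. For $t\ge2$, (4.1) gives

$$\Delta_t=\sum_{a'\in I_{t-1}}\xi_{t-1,[a']}\,y_{t-1,a'}=\xi_{t-1}^\top(x_{t-1}+2\cdot\mathbf 1)+O(\varepsilon),$$

uniformly in $X$.

**Step 4: summation and output.** Add two more neurons, started at zero:

$$w_t=(w_{t-1}+\Delta_{t-1}+C)_+,\qquad g_t=(\xi_{t_0-1}^\top x_t+C)_+ .$$

Take $C$ large enough that neither preactivation is ever negative. Then

$$w_{t_0-1}+\Delta_{t_0-1}+g_{t_0-1}=\sum_{s<t_0}\xi_s^\top x_s+C_0+O(\varepsilon)$$

for a constant $C_0$. A last generator supplies the bit $\mathbb 1\{t\ne t_0\}$. The output neuron is

$$o_t=\big(w_{t-1}+\Delta_{t-1}+g_{t-1}+\xi_{t_0}^\top x_t+\kappa-C_0-C_1\mathbb 1\{t\ne t_0\}\big)_+ .$$

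For large $C_1$, it vanishes at all $t\ne t_0$. As $\varepsilon\to0$, $o_{t_0}$ converges uniformly to $(\langle\xi,X\rangle+\kappa)_+$. The block size is

$$(dq+d-1)+3(d\ell+1)+4+1=d(q+1+3\ell)+7.$$

For the bound $T+4$, use instead the delay line $g^s_t=(g^{s-1}_{t-1}+\xi_s^\top x_t+C)_+$ for $1\le s<t_0$, with $g^0=0$. At time $t_0-1$, its last neuron holds $\sum_{s<t_0}\xi_s^\top x_s$ plus a constant. Add the output neuron, one generator and the initializing neuron.

**Asymptotics.** Write $k=k_{\mathrm{ReLU}}(d,T)$. If $d\ge T$, then $T\le k\le T+4$ by Proposition 3.1. If $d<T$, then $k\ge d$, so $dT\le3k^2$. In that case $\ell\le q\le2\sqrt{T/d}$ also gives $k\le17\sqrt{dT}$. Finally,

$$\sqrt{dT}-\tfrac{d+1}2\le k\le\sqrt{dT}+O\big(d\log(2+T/d)\big),$$

which gives the limit. ∎

### 4.3. Separation from Tanh on an Unbounded Horizon

A *fading-memory system* has outputs $Y_t=f(x_t,x_{t-1},\dots)$, where $f$ is continuous on $K^{\mathbb N}$ in the product topology and $x_s=0$ for $s\le0$.

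**Theorem 4.4.** *For every fading-memory system and every $\epsilon>0$, some tanh network with blocks of size $d+3$ satisfies $\sup_{t\ge1}\sup_X|F_t-Y_t|\le\epsilon$. The corresponding statement fails for block size $k<d$ with any activation. It fails for every fixed $k$ if the activation is piecewise polynomial.*

*Proof.* A continuous function of the last $T$ inputs is a fading-memory system. The negative claims follow by evaluating at time $T$. Use Proposition 3.1 with $T=k+1$, or Theorem 4.1 with $dT>k(k+d+1)$.

For the positive claim, choose $n\ge2$ by uniform continuity so that $f_n(x_1,\dots,x_n):=f(x_n,\dots,x_1,0,\dots)$ satisfies $|Y_t-f_n(x_{t-n+1},\dots,x_t)|\le\epsilon/3$ for all $t$ and $X$. By Theorem 3.3 and Corollary 3.6, there is a network $N$ with blocks of size $d$, started from $h_0=\mathbf 1$, such that

$$\sum_{s=1}^{n-1}\|N_s\|_\infty+\|N_n-f_n\|_\infty\le\epsilon/3.$$

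Its readout $N_0$ at time zero is a constant. We restart each block every $P=n+1$ steps with a clock of two neurons.

Let $\alpha_1=-1$ and $\alpha_{j+1}=\tanh\alpha_j$. This sequence is strictly increasing and negative. Let $\zeta$ and $\gamma$ be the midpoint and half-length of $[\alpha_{P-2},\alpha_{P-1}]$. Replace each block by

$$\begin{aligned}
a_t&=\tanh\big(a_{t-1}-M(p_{t-1}+1)\big),\\
p_t&=\tanh\big(M(a_{t-1}-\zeta-2(p_{t-1}+1))\big),\\
h_t&=\tanh\big(Wh_{t-1}+Ux_t+b+M(p_{t-1}+1)\mathbf 1\big).
\end{aligned}$$

Put $\delta=2e^{-M\gamma}$, and take $M\ge2$ so large that $PM\delta\le\gamma/2$. We say that the clock is in *phase* $j\in\{1,\dots,P\}$ if $|a-\alpha_j|\le jM\delta$, and $p$ is within $\delta$ of $-1$ (for $j<P$) or of $1$ (for $j=P$). The phases follow one another cyclically:

- From phase $j<P$, the error in $a$ grows by at most $M\delta$. The preactivation of $p$ is within $M\gamma/2$ of $M(\alpha_j-\zeta)$. We have $\alpha_j-\zeta\le-\gamma$ for $j\le P-2$, and $\alpha_{P-1}-\zeta=\gamma$. Since $1-\tanh y\le2e^{-2y}$, the next state is in phase $j+1$.
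- In phase $P$, we have $p+1\ge3/2$. Both clock preactivations are then at most $-M$, so the next state is in phase $1$.

As $M\to\infty$, the state $h$ in phase $1$ tends to $\mathbf 1$. In the other steps, its preactivation is perturbed by at most $M\delta\to0$. So in phase $j$, the state $h$ is within $o(1)$ of the state of the original block run from $\mathbf 1$ on the last $j-1$ inputs. This holds uniformly in $t$ and $X$, because errors accumulate for at most $n$ steps.

Take $P$ copies of the modified network. Start copy $r\in\{0,\dots,P-1\}$ at time $-r$ from $(h,a,p)=(\mathbf 1,-1,-1)$, with zero inputs up to time $0$. Its state at time $0$ is a fixed vector, which one more neuron per block emulates by Remark 2.2. At each $t\ge1$, the copies occupy every phase once. Their sum is therefore within $\epsilon/3+o(1)$ of $N_0+f_n(x_{t-n+1},\dots,x_t)$. A block with constant output removes $N_0$. ∎

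## 5. Convergence of Gradient Descent at the Threshold

We now combine Theorem 3.3 with the transportation and drift argument of [7]. Let $\sigma=\tanh$, and let $G$ be as in Theorem 3.3. Let $(X,Y)$ have any law on $K^T\times[-1,1]^T$, and define

$$\mathcal R(f)=\mathbb E\|f(X)-Y\|_2^2,\qquad\mathcal R_G=\inf_{f\in\mathcal F_{\tanh}(G)}\mathcal R(f).$$

No network of topology $G$ has risk below $\mathcal R_G$.

Write $\phi_i=(\theta_i,c_i)$ and $\Phi=(\phi_i)_{i\le m}$, with $m$ even, and abbreviate $\mathcal R(\Phi)=\mathcal R(F(\cdot;\Phi))$. Let $\pi$ be a distribution with a density and bounded support on the parameter space of $G$. For $i\le m/2$, draw $\theta_i(0)\sim\pi$ and $c_i(0)\sim\mathsf{Unif}\{\pm1\}^k$ independently. Set $\phi_{i+m/2}(0)=(\theta_i(0),-c_i(0))$, so that the initial output is zero.

With a fresh sample at each step and the loss $\ell_s(\Phi)=\|F(X^{(s)};\Phi)-Y^{(s)}\|_2^2$, the iterates are

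$$\Phi(s+1)=\mathrm{Proj}_{\Omega_\rho}\big(\Phi(s)-\eta\nabla\ell_s(\Phi(s))\big),\qquad\Omega_\rho=\Big\{\Phi:\max_i\|\phi_i-\phi_i(0)\|_2\le\frac\rho{\sqrt m}\Big\}.$$

Let $L_1$ and $L_2$ bound the operator norms of the first and second derivatives of $\phi\mapsto(c^\top h_t(X;\theta))_{t\le T}$. The bounds are taken over $X\in K^T$ and over $\phi$ within distance one of the support of the initialization. They are finite by compactness.

**Theorem 5.1.** *For every $\epsilon>0$, there is a finite $\rho_0$, depending on $\epsilon$, $G$, $\pi$ and the data law, with the following property. For all $\rho\ge\rho_0$, all even $m\ge\rho^2$ and all $\tau\ge1$, the step size $\eta=\tau^{-1/2}$ gives*

$$\frac1\tau\sum_{s<\tau}\mathbb E\,\mathcal R(\Phi(s))\le\mathcal R_G+\epsilon+\frac{2kT\rho^2}m+\frac{4\Gamma L_2\rho^2}{\sqrt m}+\frac{\rho^2/2+2\Gamma^2L_1^2}{\sqrt\tau},$$

*where $\Gamma=L_1\rho+\sqrt T$. If $G$ is universal, then $\mathcal R_G$ is the causal Bayes risk $\sum_t\mathbb E\big(Y_t-\mathbb E[Y_t\mid x_1,\dots,x_t]\big)^2$.*

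*Proof.* For a bounded measurable transportation mapping $\bar v$ with values in $\mathbb R^k$, let $\tilde F_t(X)=\mathbb E_{\theta\sim\pi}[\bar v(\theta)^\top h_t(X;\theta)]$. Measures that annihilate all such systems satisfy (3.1) for $\pi$-almost every $\theta$. By Theorem 3.3, they annihilate $\mathcal F_{\tanh}(G)$. These systems are therefore dense in $\mathcal F_{\tanh}(G)$. Choose $\bar v$ with $\mathcal R(\tilde F)\le\mathcal R_G+\epsilon$, and put $\rho_0=\sup\|\bar v\|_2$.

Define $\bar\Phi\in\Omega_\rho$ by $\bar\theta_i=\theta_i(0)$ and $\bar c_i=c_i(0)+\bar v(\theta_i(0))/\sqrt m$. For each $X$, the output $F(X;\bar\Phi)$ is an average of $m/2$ independent vectors with mean $\tilde F(X)$ and squared norm at most $kT\rho^2$. Hence

$$\mathbb E\,\mathcal R(\bar\Phi)\le\mathcal R_G+\epsilon+2kT\rho^2/m.\tag{5.1}$$

On $\Omega_\rho$, the Cauchy–Schwarz inequality gives $\|\partial_\Phi F\|\le L_1$. Thus $\|F-Y\|_2\le\Gamma$ and $\|\nabla\ell_s\|_2\le2\Gamma L_1$. Taylor's theorem, applied to each block, gives

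$$\big\|F(X;\bar\Phi)-F(X;\Phi)-\partial_\Phi F(X;\Phi)(\bar\Phi-\Phi)\big\|_2\le\sqrt m\cdot\frac{L_2}2\Big(\frac{2\rho}{\sqrt m}\Big)^2=\frac{2L_2\rho^2}{\sqrt m}.$$

The loss is convex in the output, so

$$\langle\nabla\ell_s(\Phi),\bar\Phi-\Phi\rangle\le\ell_s(\bar\Phi)-\ell_s(\Phi)+\frac{4\Gamma L_2\rho^2}{\sqrt m}.$$

Let $\mathcal L_s=\|\Phi(s)-\bar\Phi\|_2^2$. The projection is nonexpansive, and the sample at step $s$ is independent of $(\Phi(s),\bar\Phi)$. Therefore

$$\mathbb E\mathcal L_{s+1}\le\mathbb E\mathcal L_s-2\eta\,\mathbb E\big[\mathcal R(\Phi(s))-\mathcal R(\bar\Phi)\big]+\frac{8\eta\Gamma L_2\rho^2}{\sqrt m}+4\eta^2\Gamma^2L_1^2 .$$

Sum over $s<\tau$, divide by $2\eta\tau$, and use $\mathcal L_0\le\rho^2$ and (5.1). The last claim follows from the density of continuous functions in $L^2$. ∎

## 6. Conclusion and Future Work

A single recurrent layer with a linear readout needs blocks of exactly $\min(d,T)$ tanh neurons to be universal. On long sequences it needs asymptotically $\sqrt{dT}$ ReLU neurons per block. More blocks cannot compensate for smaller ones. At the tanh threshold, projected stochastic gradient descent needs no realizability assumption.

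Several questions remain. The transcendence argument gives no rate for the number of blocks or for $\rho_0$, and Theorem 4.1 does not control the derivatives of the hard target. On an unbounded horizon, we have located the tanh threshold only between $d$ and $d+3$. The networks in Theorem 4.4 contain a clock and do not forget their initial state. We do not know whether contractive tanh blocks of bounded size suffice there.

## Appendix A. Proofs of the Independence Lemmas

### A.1. Proof of Lemma 3.4

We use the power-series form of Ax's theorem [2]. *If $y_1,\dots,y_n\in\mathbb C[[b_1,\dots,b_k]]$ have no constant term and are linearly independent over $\mathbb Q$, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial b_j).$$

Write $h_s(b)=H_s(b,\dots,b)$ and $y_s(b)=b+Wh_{s-1}(b)$, regarded as power series at $b=0$.

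The rows of $W$ are linearly independent over $\mathbb Q$. Indeed, suppose that $q^\top W=0$ with $q\in\mathbb Q^k$. The nonzero entries of each column are linearly independent over $\mathbb Q$, so $q_j=0$ whenever row $j$ has a nonzero entry. Every row has one, because every vertex has an incoming edge.

We prove by induction on $t$ that the $k+kt$ coordinates of $b,h_1,\dots,h_t$ are algebraically independent over $\mathbb C$. The case $t=0$ is clear. Assume the claim for $t-1$, and suppose that $\sum_{s=1}^tq_s^\top y_s$ is constant, with $q_s\in\mathbb Q^k$. This expression is affine in $b,h_1,\dots,h_{t-1}$, so all its linear coefficients vanish. For $s\ge2$, the coefficient of $h_{s-1}$ is $q_s^\top W$, which forces $q_s=0$. The coefficient of $b$ then forces $q_1=0$.

Thus the $kt$ series $2(y_{s,j}-y_{s,j}(0))$ are linearly independent over $\mathbb Q$. Their Jacobian has rank $k$, since $y_1=b+Wh_0$. By Ax's theorem, these series and their exponentials generate a field of transcendence degree at least $kt+k$. Since

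$$e^{2y_{s,j}}=\frac{1+h_{s,j}}{1-h_{s,j}},$$

that field is contained in $\mathbb C(b,h_1,\dots,h_t)$. The latter has $kt+k$ generators, which must therefore be algebraically independent. ∎

### A.2. Proof of Lemma 3.5

We expand the network around the saturated state $-\mathbf 1$. Write $H_{s,j}=-1-2r_{s,j}$ for $s\ge1$, and set $r_{0,j}=0$. Put $\omega_{jl}=-4W_{jl}$, which is positive on the edges of $G$. Define

$$E_{s,j}=-e^{2B_{s,j}+\gamma_{s,j}},\qquad\gamma_{1,j}=2(Wh_0)_j,\qquad\gamma_{s,j}=-2\sum_lW_{jl}\quad(s\ge2).$$

We have $-(1+\tanh y)/2=Z/(1-Z)$ with $Z=-e^{2y}$. For small $E$, the recurrence therefore becomes

$$r_{s,j}=\sum_{n\ge1}E_{s,j}^n\prod_l\exp\big(n\,\omega_{jl}\,r_{s-1,l}\big).\tag{A.1}$$

By induction, each $r_{s,j}$ is holomorphic in $E$ near $0$, vanishes at $0$, and has nonnegative Taylor coefficients. Write $r_{t,v}=\sum_\nu C_{t,\nu}E^\nu$.

We claim that $C_{t,\nu}>0$ whenever the support of $\nu$ is exactly $A_{t,v}$. Every $(s,l)\in A_{t,v}$ with $s<t$ has an edge to some $(s+1,j)\in A_{t,v}$. Choose one such node as its parent. This gives a spanning tree of $A_{t,v}$ with root $(t,v)$. Let $\succeq$ denote coefficientwise inequality.

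In (A.1), keep only the term $n=\nu_{s,j}\ge1$. Within it, keep the linear term of the exponential for each child of $(s,j)$, and the constant term of every other exponential. This gives

$$r_{s,j}\succeq E_{s,j}^{\nu_{s,j}}\prod_{(s-1,l)\text{ a child of }(s,j)}\omega_{jl}\,r_{s-1,l}.$$

Iterating down the tree yields $r_{t,v}\succeq cE^\nu$ with $c>0$, as claimed.

Since $\partial/\partial B_{s,j}=2E_{s,j}\,\partial/\partial E_{s,j}$, the hypothesis of the lemma reads

$$\sum_tP_t(0)+2\sum_\nu\Big(\sum_tC_{t,\nu}P_t(2\nu)\Big)E^\nu=0$$

for all small $E$ with negative coordinates. These points form an open subset of $\mathbb R^{kT}$, so every coefficient of the series vanishes.

Suppose that some $P_t$ is nonzero, and take the largest such $t$. Let $\nu$ have support $A_{t,v}$. For $t'<t$, the series $r_{t',v}$ does not involve $E_{t,v}$, so $C_{t',\nu}=0$. Hence $C_{t,\nu}P_t(2\nu)=0$, and $P_t(2\nu)=0$. Thus $P_t$ vanishes on the grid $\{2,4,6,\dots\}^{A_{t,v}}$. It is therefore the zero polynomial, a contradiction. ∎
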